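# A Separation Between Structured and Mean-Field Variational Inference in Symmetric Blockmodels

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured variational inference is widely believed to be less sensitive to initialization than mean-field variational inference (MFVI). We prove a separation of this kind in the stochastic blockmodel with a fixed number $K$ of equally likely classes and edge probabilities $p>q$. Suppose that $p\to0$, that $p/q$ tends to a constant larger than one, and that $np\gg\log^2 n$. We run sequential coordinate ascent with the true parameters, from independent initial memberships with a label-symmetric density. If the first sweep uses a variational family in which each block of $K^3$ nodes takes every label equally often, all communities are recovered exactly with probability tending to one. Without this constraint, and for $K\ge3$, MFVI and its extensions to blocks of any fixed size permanently merge two communities with probability bounded away from zero. For $K=2$ they succeed with probability tending to one. The proofs use no graph splitting. To our knowledge, earlier guarantees for variational inference from a random start covered two classes and required degrees of order at least $\sqrt n\log n$.

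## 1 Introduction

Variational inference (VI) replaces a posterior by the member of a tractable family that maximizes the evidence lower bound (ELBO) [1]. The usual family consists of product distributions, and the usual optimizer is coordinate ascent from a random start. The objective is non-convex, so the outcome can depend on the start. A common remedy is to add dependence among the latent variables, which is reported to make poor local optima less of a problem [2]. Little is known rigorously about which kinds of dependence have this effect.

The stochastic blockmodel (SBM) is a natural test case, because VI is well understood there once it is close to the truth. Zhang and Zhou [3] proved that batch mean-field updates attain the minimax rate from a warm start. Liu, Wang and Yue [4] obtained optimal error exponents for spectrally initialized variational EM in general blockmodels.

Random starts are much less understood. For two classes and degrees much larger than $\sqrt n\log n$, Sarkar, Wang and Mukherjee [5] showed that batch MFVI succeeds with at least constant probability. Yin, Wang and Sarkar [6] coupled the nodes in random pairs. Their algorithm, VIPS, succeeds with probability tending to one for two classes and degrees of order at least $\sqrt n\log n$, in an analysis that splits the graph across iterations. VIPS differs from batch MFVI in its update schedule as well as its family, so this comparison does not isolate the role of dependence. Both papers treat $K\ge3$ only by simulation.

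In this paper we hold the objective, schedule and initialization fixed, and change only the family. Our starting point is a feature of the proof in [6]: the first two VIPS updates force the two marginals of a pair to sum to one. We build this balance into the family, by requiring each block of nodes to use every label equally often during the first sweep. Consider a fixed number $K$ of equally likely classes, the true parameters with $p\to0$ and $p/q\to\varrho\in(1,\infty)$, degrees $np\gg\log^2n$, and a continuous label-symmetric random start. We prove the following.

- With balanced blocks of size $K^3$, sequential coordinate ascent recovers all communities exactly with probability tending to one.
- For $K\ge3$, unconstrained blocks of any fixed size merge two communities with probability bounded away from zero. This includes MFVI and the pairwise family of [6].
- For $K=2$, sequential MFVI already succeeds with probability tending to one.

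The degree condition is essentially one logarithmic factor above the order $\log n$ that exact recovery requires of any method [7].

Several ingredients have precedents. Condon and Karp [8] amplified a small bias by sequentially placing pairs of nodes on opposite sides of a partition, in a combinatorial algorithm for $p-q\ge n^{-1/2+\epsilon}$. Wang, Liu, Zhou and So [9] used projections onto balanced assignments from a warm start. Goel and Sah [10] analyzed synchronous majority dynamics at polynomial degrees by comparison with an exactly symmetric idealized process. We also use a symmetric reference process, and control fluctuations around it with Hilbert-space martingales in the manner of [11]. Volume arguments for avoiding mixed equilibria are known in game dynamics [12].

Section 2 defines the model and the algorithm. Section 3 states the results and outlines the argument, and Section 4 discusses its limits. Complete proofs are in the appendices.

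## 2 Preliminaries and Proposed Work

### 2.1 Preliminaries

Fix $K\ge2$. Write $e_1,\dots,e_K$ for the standard basis of $\mathbb R^K$, $\mathbf 1$ for the all-one vector, and $J=\mathbf 1\mathbf 1^T$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $[K]$. Given the labels, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $B_{\sigma_i\sigma_j}$, where $B=(p-q)I+qJ$ and $0<q<p\le1/2$. Define

$$d=\frac nK\{p(1-p)+(K-1)q(1-q)\},\qquad s=\frac{n(p-q)}{K\sqrt d}.$$

Then $np/(2K)\le d\le np$. The signal-to-noise ratio $s^2$ is of order $n(p-q)^2/p$ and is at most $4d$.

For a distribution $Q$ on labelings $z\in[K]^n$, the ELBO is

$$\mathcal L(Q)=2t\sum_{i<j}(A_{ij}-\lambda)\,Q(z_i=z_j)+\mathrm{Ent}(Q)+\text{const},\tag{1}$$

where the true parameters give

$$t=\frac12\log\frac{p(1-q)}{q(1-p)},\qquad \lambda=\frac1{2t}\log\frac{1-q}{1-p}.\tag{2}$$

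We also allow other working values of $t$ and $\lambda$.

### 2.2 Variational inference with balanced structure (VIBS)

Fix a block size $\ell$ dividing $n$, and cut the nodes into consecutive blocks. Since the nodes are exchangeable, this is the same as a random partition. We take $Q=\prod_SQ_S$, where each $Q_S$ is supported on a set $\mathcal C\subseteq[K]^\ell$. There are two choices.

- **Free blocks.** Here $\mathcal C=[K]^\ell$. The case $\ell=1$ is MFVI, and $\ell=2$ is the family of [6].
- **Balanced blocks.** Here $\ell=KL$, and $\mathcal C$ consists of the labelings that use each label exactly $L$ times. The only product distributions supported on this set are point masses.

Let $u_i\in\mathbb R^K$ be the marginal law of $z_i$. Maximizing (1) over one block gives, for $z\in\mathcal C$,

$$Q_S(z)\propto\exp\Big\{2t\sum_{j\in S}\sum_{i\notin S}(A_{ij}-\lambda)u_{i,z_j}+2t\sum_{j<j'\in S}(A_{jj'}-\lambda)1\{z_j=z_{j'}\}\Big\}.\tag{3}$$

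A *sweep* visits the blocks in order. At each block it computes (3) from the current marginals and immediately replaces $u_j$, $j\in S$, by the marginals of $Q_S$.

> **Algorithm 1 (VIBS).**
> **Input:** $A$, $K$, block size $\ell=KL$, working parameters $t,\lambda$.
> 1. Draw $u_1,\dots,u_n$ independently from a law $f$ on the simplex.
> 2. Perform one sweep with balanced blocks.
> 3. Perform all further sweeps with free blocks.
>
> **Output:** the marginals $u_1,\dots,u_n$.

*Free coordinate ascent* is the same algorithm with free blocks in step 2, and with any $\ell\ge1$.

**Remark 1.** The parameter $\lambda$ cancels from a balanced update. Also, our proofs use the second sum in (3) only through its symmetry and an upper bound on its size, so all results hold if it is dropped. A balanced update is then a dynamic program over the $(L+1)^K$ vectors of label counts, and a free update consists of $\ell$ softmax updates.

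## 3 Main results

Throughout, $K$, $\ell$ and $f$ are fixed as $n\to\infty$.

**Assumption 1.**

1. $s/\log n\to\infty$ and $s/\sqrt n\to0$.
2. The working parameters are nonrandom. The quantity $\beta=2t\sqrt d$ satisfies $\beta\to\infty$ and $\beta\le n$, and $\kappa_n=(\lambda-q)/(p-q)\to\kappa\in(0,\infty)$.
3. The initialization is independent of $(\sigma,A)$. Its law $f$ has a density on the simplex and is invariant under permutations of the labels.

Every symmetric Dirichlet law satisfies item 3. By the *standard regime* we mean $p\to0$, $p/q\to\varrho\in(1,\infty)$ and $np/\log^2n\to\infty$, with $t,\lambda$ given by (2). In this regime items 1 and 2 hold, with $\kappa<1/2$ and $\beta s\asymp np$ (Appendix A).

For a map $\pi:[K]\to[K]$, we say that a run *settles on* $\pi$ if

$$\max_i\|u_i-e_{\pi(\sigma_i)}\|_1\le e^{-c\beta s}$$

after every sweep numbered $C\log n/\log s$ or higher. Here $c,C>0$ depend only on $K,\ell,f,\kappa$. Settling on a permutation is exact recovery.

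**Theorem 1 (Exact recovery with balanced blocks).** *Let $K\ge2$ and $\ell=KL$ with $L\ge K^2$. Under Assumption 1, VIBS settles on a permutation with probability tending to one.*

*Proof sketch.* Center the marginals as $x_i=u_i-\mathbf 1/K$, and define the $K\times K$ signal matrix

$$Z=\frac{Ks}n\,\mathsf D_n\sum_ie_{\sigma_i}x_i^T,\qquad \mathsf D_n=I-\kappa_nJ.\tag{4}$$

Its row $Z_a$ is the mean field felt by a node of class $a$, in units where the noise is of order one. Initially $|Z|\asymp s/\sqrt n$. While $Z$ is small, each block update multiplies its informative part by about $1+cs/n$. These factors compound, so $Z$ reaches order one after $O(n\log n/s)=o(n)$ updates.

The difficulty is that edges are reused. An error of order $d^{-1/2}$, as in a Berry–Esseen bound, could be far larger than the initial signal. We therefore compare the algorithm with a reference process that has the same $n$ and $d$, accounts for edge reuse, and is exactly symmetric. The comparison error is of order $n^{-1/2}$, plus a term proportional to the past signal.

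It follows that $Z$ leaves the origin along a solution of an ordinary differential equation, in a Gaussian direction. For balanced blocks this equation is the gradient flow of a convex function. Wherever two matchings of classes to labels are nearly tied, the flow expands volume at a rate bounded below. Its speed is bounded, so the volume it can reach grows only polynomially. Hence almost every trajectory eventually prefers one matching by a large margin. Balance makes this preference self-reinforcing, and the free sweeps remove the remaining errors. Appendix B gives the details. ∎

The algorithm does not need to know $p$ and $q$.

**Corollary 1 (Unknown parameters).** *Under items 1 and 3 of Assumption 1, the conclusion of Theorem 1 holds with $t=1$ and $\lambda$ equal to the observed edge density.*

The next result describes what happens when the balance constraint is removed.

**Theorem 2 (Mean field and free blocks).** *Under Assumption 1, run free coordinate ascent with any fixed $\ell\ge1$.*

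1. *If $K=2$, it settles on a permutation with probability tending to one.*
2. *If $K\ge3$, it settles on a permutation with probability at least $c_1-o(1)$.*
3. *If $K\ge3$ and $\kappa<1/2$, then with probability at least $c_2-o(1)$ it settles on the map $(1,2,3,\dots,K)\mapsto(1,1,3,\dots,K)$, which merges two communities.*

*The constants $c_1,c_2>0$ depend only on $K,\kappa,f$, and not on $\ell$.*

**Remark 2.** In the standard regime with $K\ge3$, both theorems apply with the same blocks, parameters, order and initialization. The support of $Q_S$ during the first sweep is then the only difference between a failure probability that vanishes and one that does not.

## 4 Discussion and Generalizations

Allowing dependence within small random blocks has no effect on the limiting flow, which is the same for every free block size. The balance constraint changes the flow. It makes the nodes of a block compete for labels, and this stops two communities from claiming the same one.

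Our results have several limits. They are asymptotic, and we report no simulations. We do not reach $s^2\asymp\log n$, because the proof needs the signal to emerge within the first sweep. The density assumption on $f$ excludes the hard initial labels used in [5, 6], and its symmetry excludes the biased starts treated in [6]. We analyze sequential updates and make no claim about the batch schedule of VIPS. The failure in Theorem 2 is proved only for $\kappa<1/2$, so it does not cover an artificially increased penalty $\lambda$.

We do not know whether the smallest balanced blocks, with $\ell=K$, suffice. For unequal class proportions one could impose matching quotas in each block. The symmetry used in our proof is then lost, and that case remains open.

## Appendix A. Detailed Derivation of the Updates

As a function of the labeling, the log-likelihood of the pair $(i,j)$ is a constant plus

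$$1\{z_i=z_j\}\Big(A_{ij}\log\frac{p(1-q)}{q(1-p)}-\log\frac{1-q}{1-p}\Big).$$

The prior is uniform, so this gives (1) and (2). With the other blocks fixed, (1) is a linear function of $Q_S$ plus its entropy. Its maximizer is the Gibbs law (3).

In the standard regime, $t\to\frac12\log\varrho$ and $\lambda\sim(p-q)/\log\varrho$. Hence $\beta\asymp s\asymp\sqrt{np}$ and

$$\kappa=\frac1{\log\varrho}-\frac1{\varrho-1}.$$

This lies in $(0,1/2)$ because $1<(\varrho-1)/\log\varrho<(\varrho+1)/2$.

Let $H=\{x\in\mathbb R^K:\mathbf 1^Tx=0\}$ and $\bar e_a=e_a-\mathbf 1/K$. For $j\in S$ define the field

$$h_j=d^{-1/2}\sum_{i\notin S}(A_{ij}-\lambda)x_i\in H.$$

Call $\sum_jh_{j,z_j}$ the *score* of the labeling $z$. Up to an additive constant, the exponent in (3) is $\beta$ times the score, plus a term of size $O(\beta/\sqrt d)$. We write the update as $x_j\leftarrow\Gamma_j(h,A_S)$, where $A_S$ is the adjacency matrix within $S$. It has two properties.

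- **(G1)** $|\Gamma_j|\le1$, the map $\Gamma$ is $C\beta$-Lipschitz in $h$, and it commutes with permutations of the labels.
- **(G2)** For large $n$, labelings whose score is at least $\eta$ below the maximum have total probability at most $Ce^{-\beta\eta/2}$. This holds uniformly over $\eta$ bounded away from zero.

## Appendix B. Proofs of Main Results

Assumption 1 is in force and $n$ is large. Constants $c,C$ may change from line to line. Both kinds of first sweep are treated together unless stated otherwise.

Let $\mathbb M$ be the space of $K\times K$ matrices with zero row sums. Let $\mathbb M_0\subset\mathbb M$ consist of those that also have zero column sums. Left multiplication by $\Pi=I-J/K$ is the orthogonal projection of $\mathbb M$ onto $\mathbb M_0$. Put $\mathsf D=I-\kappa J$ and $\varepsilon=\ell s/n$. Let $Z(k)\in\mathbb M$ be the matrix (4) after $k$ block updates.

### B.1 Exposing the graph

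Let $y_i$ be the initial value of $x_i$, and call $(\sigma_i,y_i)$ the *mark* of node $i$. By symmetry, $\mathbb Ey_i=0$ and $\mathrm{Cov}(y_i)=vI_H$ for some $v>0$.

Put $W_{ij}=(A_{ij}-B_{\sigma_i\sigma_j})/\sqrt d$. Given the marks, these variables are independent and centered, with $|W_{ij}|\le d^{-1/2}$ and $\mathbb EW_{ij}^2\le C/n$. A variable with the law of $W_{ij}$ given $\sigma_i=a,\sigma_j=b$ is said to have *type* $(a,b)$. When a block $S$ is updated,

$$h_j=Z_{\sigma_j}+\sum_{i\notin S}W_{ij}x_i+O(s/n),\qquad j\in S.\tag{5}$$

The last term removes the contribution of $S$ itself from $Z$.

Let $n_0$ be the largest multiple of $\ell$ not exceeding $n/2$, and call $R=\{n_0+1,\dots,n\}$ the *reserve*. By exchangeability, we may put the first $n_0$ nodes in an independent uniformly random order before cutting them into blocks.

Consider $k\le n/(4\ell)$. Let $U_k$ be the set of nodes outside $R$ that are unvisited after $k$ updates, so $|U_k|\ge n/5$. Let $\mathcal F_k$ reveal all marks, the first $k$ blocks, and all entries of $A$ in their rows. Given $\mathcal F_k$, the next block is a uniform sample from $U_k$, and the edges between unvisited nodes have their original law. Define

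$$r_i(k)=\sum_{j\text{ visited}}W_{ij}x_j\quad(i\in U_k),$$

and let $\nu_k$ be the empirical law of $(\sigma_i,r_i(k))$ over $U_k$.

Set $m=K+2$. For a signed measure $\mu$ on $[K]\times H$, or on $H$, put

$$\|\mu\|=\sup\{|\mu(G)|:\|G\|_{C^m}\le1\}.$$

Let $\mathcal H$ be the Hilbert space with squared norm $\sum_a\sum_{|\alpha|\le m}\int|\partial^\alpha G(a,r)|^2e^{-|r|}dr$. Then $\|\mu\|\le C\|\mu\|_{\mathcal H^*}$. Sobolev embedding on unit balls gives

$$|\partial^\alpha G(a,r)|\le Ce^{|r|/2}\|G\|_{\mathcal H},\qquad|\alpha|\le2.\tag{6}$$

For a set $V$ of nodes, let $\rho_{a,V}$ be the law, given the marks, of $\sum_{i\in V}W_iy_i$. Here the $W_i$ are independent of type $(a,\sigma_i)$. Let $\bar\rho_{|V|}$ be its average over the marks. This average does not depend on $a$ and is invariant under label permutations.

**Lemma 1.** *We have $\int e^{|r|}d\rho_{a,V}\le C$. Removing one node from $V$ changes $\rho_{a,V}$ by at most $C/n$ in $\mathcal H^*$. If $V$ is independent of the marks, then $\mathbb E\|\rho_{a,V}-\bar\rho_{|V|}\|^2\le C/n$.*

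*Proof.* For bounded $w$, we have $\mathbb Ee^{\langle w,W_iy_i\rangle}\le1+C/n$. Since $e^{|r|}\le\sum_{b,\pm}e^{\pm\sqrt Kr_b}$, the first claim follows. The second follows from a second-order Taylor expansion in $W_iy_i$, using $\mathbb EW_i=0$, (6) and the first claim.

Changing one mark therefore changes $\rho_{a,V}$ by at most $C/n$ in $\mathcal H^*$. The Doob martingale that reveals the marks has at most $n$ orthogonal increments of this size, which gives the last claim. ∎

The reserve smooths the updates. Let $\varphi$ be the law $N(0,n^{-20}I_H)$, and put $\psi_a=\rho_{a,R}*\varphi$ and $\bar\psi=\bar\rho_{|R|}*\varphi$. Write $\|\psi\|_{1,1}=\|\psi\|_{L^1}+\|\nabla\psi\|_{L^1}$.

**Lemma 2 (Smoothing).** *There is an event $\Omega\in\mathcal F_0$ with $\mathbb P(\Omega)\to1$ on which the derivatives of $\psi_a$ of order at most $m+1$ have $L^1$ norm at most $C$. The same bounds hold for $\bar\psi$, and $\mathbb E[\|\psi_a-\bar\psi\|_{1,1}1_\Omega]\le Cn^{-1/2}$.*

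*Proof.* Split $R$ into $2(m+1)$ nearly equal deterministic pieces. Split $\varphi$ into the same number of equal Gaussian factors. Let $\Omega$ be the event that, for every piece $V$ and every $a$,

$$\frac1n\sum_{i\in V:\sigma_i=a}(1-\cos\langle\omega,y_i\rangle)\ge c\min(|\omega|^2,1)\quad\text{for all }\omega\in H,\ |\omega|\le n^{11}.$$

For $|\omega|\le1$, this follows from a lower bound on the empirical second-moment matrix. For $|\omega|\ge1$, the characteristic function of $y_i$ has modulus bounded away from one, because $f$ has a density. The left side is Lipschitz in $\omega$, so Hoeffding's inequality on a net of polynomial size applies. Thus $\mathbb P(\Omega^c)\le e^{-cn}$.

We have $|1-p+pe^{\mathrm i\theta}|^2=1-2p(1-p)(1-\cos\theta)$. So on $\Omega$,

$$|\hat\rho_{a,V}(\omega)|\le\exp\{-c\min(|\omega|^2,d)\},\qquad|\omega|\le n^{11}.$$

The Gaussian factor controls larger frequencies. As $d\gg\log n$, the smoothed density $\psi$ of one piece satisfies $\int(1+|\omega|^2)|\hat\psi|\le C$, and hence has bounded second derivatives.

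Taylor's formula and $\psi\ge0$ now give Glaeser's inequality $|\nabla\psi|\le C\sqrt\psi$. By Cauchy–Schwarz and Lemma 1, $\int\sqrt\psi\le C$. Therefore $\|\nabla\psi\|_{L^1}\le C$. Off $\Omega$ this norm is at most $Cn^{10}$, so the bound also holds for the average of $\psi$ over the marks.

Putting one derivative on each piece bounds all derivatives up to order $m+1$, for each half of $R$ and for its average. Finally, duality gives

$$\|\mu*\psi\|_{1,1}\le C\|\mu\|\max_{|\alpha|\le m+1}\|\partial^\alpha\psi\|_{L^1}.$$

Replace the two halves by their averages one at a time, and apply Lemma 1. ∎

### B.2 A closed recursion for the signal

We define a reference process with no signal. A *tagged node* has a random mark $(a,y)$ and starts from $\bar r(0)=0$. Let $\bar\nu_k$ be the law of $(a,\bar r(k))$.

Given $\bar\nu_k$, form a *reference block* as follows. For $j\le\ell$, independently draw $(a_j,r_j)\sim\bar\nu_k$, $\eta_j\sim\bar\rho_{|U_k|}$ and $\xi_j\sim\bar\psi$, and set $g_j=r_j+\eta_j+\xi_j$. Draw $A_S$ from the blockmodel with labels $a_j$, and draw independent $W_j$ of type $(a,a_j)$. The tagged node receives the increment

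$$\bar r(k+1)-\bar r(k)=\sum_jW_j\,\Gamma_j(g+Wy,A_S),\qquad Wy=(W_jy)_{j\le\ell}.$$

The term $Wy$ is the effect of the tagged node on the block through the same edges. Let $\mu_k^{a,y}$ be the law of this increment given $(a,y)$, and define $F_k:\mathbb M\to\mathbb M$ by

$$F_k(Z)=\frac K\ell\,\mathbb E\sum_je_{a_j}\Gamma_j\big((Z_{a_i}+g_i)_{i\le\ell},A_S\big)^T.$$

The laws $\bar\nu_k,\mu_k^{a,y}$ and the maps $F_k$ are deterministic. By induction, the construction is invariant under permutations of the classes and, separately, of the labels. So $F_k$ commutes with row permutations and with column permutations. By Lemma 2, $\|F_k\|_{C^2}\le C$.

Collect the sampling errors in

$$\delta_k=n^{-1/2}+\sum_a\|\psi_a-\bar\psi\|_{1,1}+\sum_a\|\rho_{a,U_k}-\bar\rho_{|U_k|}\|+\Big|\frac1{|U_k|}\sum_{j\in U_k}e_{\sigma_j}y_j^T\Big|.$$

Since $U_k$ is independent of the marks, Lemmas 1 and 2 give $\mathbb E[\delta_k1_\Omega]\le Cn^{-1/2}$.

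**Lemma 3 (One update).** *Let $S$ be the next block, $i\in U_k$ and $\|G\|_{C^2}\le1$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_k,\,i\notin S]$. On $\Omega$:*

*(a) $|\mathbb E_iG(r_i(k+1))-G(r_i(k))|\le C/n$. The same bound holds for a step with law $\mu_k^{a,y}$, uniformly in $a,y$.*

*(b)*
$$\Big|\mathbb E_iG(r_i(k+1))-\int G(r_i(k)+w)\,\mu_k^{\sigma_i,y_i}(dw)\Big|\le\frac Cn\big(|Z(k)|+\|\nu_k-\bar\nu_k\|+\delta_k\big).$$

*(c)*
$$\mathbb E[Z(k+1)-Z(k)\mid\mathcal F_k]=\varepsilon\mathsf D_nF_k(Z(k))+\varepsilon\,O(\|\nu_k-\bar\nu_k\|+\delta_k).$$

*Proof.* Fix $r,a,y$. For classes $\mathbf a=(a_1,\dots,a_\ell)$, a point $w\in H^\ell$ and a function $\Psi$ on $H^\ell$, set

$$\mathcal T_\Psi(\mathbf a,w)=n\int\mathbb E\Big[G\Big(r+\sum_jW_j\Gamma_j(w+\xi+Wy,A_S)\Big)-G(r)\Big]\Psi(\xi)\,d\xi.$$

The expectation is over $W$ and $A_S$. Expand $G$ at $r$. The quadratic remainder contributes at most $Cn\,\mathbb E|W|^2\|\Psi\|_{L^1}$. In the linear term we may subtract $\Gamma_j(w+\xi,A_S)$, because $W_j$ is centered and independent of $A_S$. Moving the shift $Wy$ onto $\Psi$ then bounds this term by $Cn\,\mathbb E|W|^2\|\nabla\Psi\|_{L^1}$. Hence

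$$|\mathcal T_\Psi|\le C\|\Psi\|_{1,1}.\tag{7}$$

Derivatives in $w$ can also be moved onto $\Psi$. So for $\bar\Psi=\bar\psi^{\otimes\ell}$, the function $\mathcal T_{\bar\Psi}$ has $C^m$ norm at most $C$.

Now condition on $\mathcal F_k$ and on $S\not\ni i$. By (5), for $j\in S$,

$$h_j=Z_{\sigma_j}(k)+r_j(k)+\eta_j+\xi_j+W_{ij}y_i+O(s/n).$$

Here $\eta_j$ has law $\rho_{\sigma_j,U_k\setminus(S\cup\{i\})}$ and $\xi_j$ has law $\rho_{\sigma_j,R}$. The variables $\eta_j,\xi_j,W_{ij},A_S$ use disjoint sets of edges and are independent. The last term is fixed by the conditioning.

By (G1), adding an independent sample from $\varphi$ to each $\xi_j$ costs $O(n^{-9})$. Up to this error, $\mathbb E_iG(r_i(k+1))-G(r_i(k))$ is $1/n$ times an average of values of $\mathcal T_\Psi$, with $\Psi=\bigotimes_{j\in S}\psi_{\sigma_j}$. So (7) proves (a), and the same argument applies to a reference step.

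For (b), make the following replacements in that average, in order.

1. Replace $\Psi$ by $\bar\Psi$. By (7) and linearity, this costs $C\delta_k$.
2. Delete $Z_{\sigma_j}(k)+O(s/n)$. This costs $C(|Z(k)|+\delta_k)$.
3. Replace the law of each $\eta_j$ by $\bar\rho_{|U_k|}$. By Lemma 1, this costs $C\delta_k$.
4. Replace the sample $(\sigma_j,r_j(k))_{j\in S}$ by $\ell$ independent draws from $\nu_k$. This costs $C/n$ in total variation.
5. Replace these draws, one at a time, by draws from $\bar\nu_k$. This costs $C\|\nu_k-\bar\nu_k\|$.

The result is exactly the corresponding quantity for the reference process.

For (c), use the same replacements with no tagged node, keeping $Z(k)$ in step 2. Apply them to $\frac K\ell\int\mathbb E\sum_je_{a_j}\Gamma_j(w+\xi,A_S)^T\Psi(\xi)d\xi$, which obeys the same bounds as $\mathcal T_\Psi$. Removing the old values $y_j$ from (4) contributes the last term of $\delta_k$. ∎

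**Lemma 4 (Signal recursion).** *On $\Omega$, for $k+1\le n/(4\ell)$,*

$$Z(k+1)=Z(k)+\varepsilon\mathsf D_nF_k(Z(k))+\varepsilon\,\mathrm{err}_k+\zeta_k.\tag{8}$$

*The $\zeta_k$ are martingale differences with $|\zeta_k|\le C\varepsilon$, and*

$$|\mathrm{err}_k|\le\delta_k^*+\frac Cn\sum_{l<k}|Z(l)|,\qquad\mathbb E[\delta_k^*1_\Omega]\le Cn^{-1/2}.$$

*Proof.* Take $\zeta_k=Z(k+1)-\mathbb E[Z(k+1)\mid\mathcal F_k]$. By Lemma 3(c), it suffices to prove a bound of the stated form for $\|\nu_k-\bar\nu_k\|$.

The increments of $r_i$ are bounded by one. Apply Lemma 3(a) to a smooth cutoff of $e^{\langle w,\cdot-r_i(k)\rangle}$ and iterate, as in Lemma 1. This gives

$$\mathbb E\big[\nu_k(e^{|r|})1_\Omega\big]\le C.\tag{9}$$

Sums of reference increments have bounded exponential moments for the same reason, uniformly in $(a,y)$.

Fix a terminal index $k^*$. For a test function $G$ and $k\le k^*$, put

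$$G_k(a,y,r)=\int G(a,r+w)\,(\mu_k^{a,y}*\cdots*\mu_{k^*-1}^{a,y})(dw),$$

$$\mathcal V_k(G)=\frac1{|U_k|}\sum_{i\in U_k}G_k(\sigma_i,y_i,r_i(k)).$$

Then $\mathcal V_{k^*}=\nu_{k^*}$ and $\mathbb E\mathcal V_0=\bar\nu_{k^*}$. The $C^2$ norm of $G_k$ in $r$ is at most that of $G$, and $G_k$ obeys the bound (6). Independence of the marks gives $\mathbb E\|\mathcal V_0-\bar\nu_{k^*}\|_{\mathcal H^*}^2\le C/n$.

Each $i\in U_k$ stays unvisited with probability $|U_{k+1}|/|U_k|$. So Lemma 3(b) gives

$$\big\|\mathbb E[\mathcal V_{k+1}\mid\mathcal F_k]-\mathcal V_k\big\|\le\frac Cn\big(|Z(k)|+\|\nu_k-\bar\nu_k\|+\delta_k\big).$$

To bound the conditional variance of $\mathcal V_{k+1}$ in $\mathcal H^*$, subtract the $\mathcal F_k$-measurable functional $|U_k|^{-1}\sum_{i\in U_k}G_{k+1}(\sigma_i,y_i,r_i(k))$. The difference has three parts.

- Removing $S$ from the average contributes a term of norm at most $\frac Cn\{\nu_k(e^{|r|/2})+\sum_{j\in S}e^{|r_j|/2}\}$.
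- The linear Taylor term is $|U_{k+1}|^{-1}\sum_{j\in S}\langle x_j,\sum_{i\in U_{k+1}}W_{ij}\nabla G_{k+1}(\sigma_i,y_i,r_i(k))\rangle$.
- The Taylor remainder has norm at most $\frac Cn\sum_{j\in S}\sum_{i\in U_{k+1}}W_{ij}^2e^{|r_i|/2}$.

Each has conditional second moment at most $Cn^{-2}\nu_k(e^{|r|})$. For the linear term, first use $|x_j|\le1$ and then the independence and centering of the $W_{ij}$ over $i$. For the remainder, use $\mathbb EW_{ij}^4\le\mathbb EW_{ij}^2\le C/n$.

By (9) and orthogonality, the martingale part of $\mathcal V_{k^*}$ has second moment at most $C/n$ on $\Omega$. Therefore

$$\|\nu_{k^*}-\bar\nu_{k^*}\|\le\delta'_{k^*}+\frac Cn\sum_{k<k^*}\big(|Z(k)|+\|\nu_k-\bar\nu_k\|+\delta_k\big),$$

where $\mathbb E[\delta'_{k^*}1_\Omega]\le Cn^{-1/2}$. The discrete Grönwall inequality completes the proof. ∎

### B.3 The limiting flow

Let $a_j$ be uniform on $[K]$ and $g_j\sim N(0,vI_H)$, all independent. Define on $\mathbb M$

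$$\Phi(Z)=\frac K\ell\,\mathbb E\max_{z\in\mathcal C}\sum_{j\le\ell}(Z_{a_j}+g_j)_{z_j},\qquad F=\nabla\Phi.$$

The function $\Phi$ is convex. By Gaussian smoothing, $F$ and its first two derivatives are bounded.

Suppose that $k=o(n)$. Given $(a,y)$, the reference increments are independent, with mean and second moment $O(1/n)$. So $\bar r(k)\to0$ in probability. By the Lindeberg theorem, $\eta_j+\xi_j$ converges in law to $N(0,vI_H)$. Gaussian fields have a unique optimal labeling almost surely, so (G2) gives $F_k\to F$ pointwise. The uniform $C^2$ bound upgrades this to convergence in $C^1$ on compact sets.

The spaces $\mathbb M_0$ and $\mathbb M_0^\perp\subset\mathbb M$ are inequivalent, nontrivial, absolutely irreducible representations of the group of row and column permutations. Hence $F_k(0)=0$. By Schur's lemma, the derivative of $\mathsf D_nF_k$ at zero acts on these spaces as scalars $\chi_k$ and $\chi_k'$. These converge to limits $\chi$ and $\chi'$, uniformly over any range $k=o(n)$.

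For free blocks, $F$ applies one map to each row, so $\chi'=(1-\kappa K)\chi$. For balanced blocks, $F$ takes values in $\mathbb M_0$, so $\mathsf DF=F$ and $\chi'=0$. The next lemma shows that $\chi>0$, and thus $\chi'<\chi$ in both cases.

For a map $\pi:[K]\to[K]$, let $P_\pi$ be the matrix with rows $e_{\pi(a)}$. Define

$$\mathrm{mar}_\pi(Z)=\min_{a,\;b\ne\pi(a)}(Z_{a\pi(a)}-Z_{ab}),\qquad \mathrm{gap}_\pi(Z)=\min_{\pi'\ne\pi}\langle Z,P_\pi-P_{\pi'}\rangle.$$

In the second definition, $\pi$ and $\pi'$ are permutations. Both functions are minima of linear forms, so they are superadditive.

**Lemma 5 (Ties expand volume).** *In both cases $\chi>0$. For balanced blocks and each $\Lambda<\infty$, there is $c_\Lambda>0$ such that the divergence of $F$ on $\mathbb M_0$ is at least $c_\Lambda$ wherever $\max_\pi\mathrm{gap}_\pi(Z)\le\Lambda$.*

*Proof.* The distributional Laplacian of a non-affine convex Lipschitz function is a nonzero positive measure. Its convolution with a nondegenerate Gaussian therefore has strictly positive Laplacian. Applied to $\max_bx_b$ on $H$, this gives $\chi>0$ for free blocks.

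For balanced blocks, $\Phi$ is a positive combination of convex functions indexed by $(a_1,\dots,a_\ell)$. It suffices to bound the Laplacian of one of them. Choose one in which each class occurs exactly $L$ times.

A labeling $z$ has a *table* $N(z)$, with entries $N_{ab}=\#\{j:a_j=a,\ z_j=b\}$. Define its deficit by $\theta_z=\max_{z'}\langle Z,N(z')\rangle-\langle Z,N(z)\rangle$. Up to an additive constant, the chosen function at $Z+U$ equals

$$\Phi_\theta(U)=\mathbb E\max_{z\in\mathcal C}\Big\{\sum_j(U_{a_j}+g_j)_{z_j}-\theta_z\Big\},\qquad U\in\mathbb M_0.$$

Every table is $L$ times a doubly stochastic matrix. By Birkhoff's theorem, the best permutation $\pi$ gives a table $LP_\pi$ of deficit zero. The second best gives a table of deficit at most $L\Lambda$. So $\theta$ belongs to the compact subset of $[0,\infty]^{\mathcal C}$ on which $\min_z\theta_z=0$ and two labelings with different tables have deficit at most $L\Lambda$.

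On this set, the Laplacian of $\Phi_\theta$ at zero is continuous in $\theta$, because the derivatives can be moved onto the Gaussian density. It remains to show that it is positive.

The map $U\mapsto(U_{a_j})_j$ is $\sqrt L$ times an isometry. Splitting $g$ along its range writes $\Phi_\theta$ as a Gaussian convolution on $\mathbb M_0$ of a convex Lipschitz function. That function stays within a bounded distance of $\max\{\langle U,N(z)\rangle:\theta_z<\infty\}$. This maximum includes two distinct linear forms on $\mathbb M_0$, so the function is not affine. Positivity follows, and compactness gives $c_\Lambda$. Taking $Z=0$ gives $\chi>0$. ∎

Let $\phi_\tau$ be the flow of

$$\dot X=\mathsf DF(X),\tag{10}$$

and let $\mathsf A$ be the derivative of its vector field at zero. Thus $\|e^{\tau\mathsf A}\|=e^{\chi\tau}$ for $\tau\ge0$.

The nonlinear part of the field is $O(|X|^2)$, with derivative $O(|X|)$. Variation of constants gives $|\phi_\tau(X)|\le2e^{\chi\tau}|X|$ until $e^{\chi\tau}|X|$ reaches a small constant. From there to any fixed level $M$ takes bounded time. So, whenever $\tau\ge0$ and $e^{\chi\tau}|X|\le M$, Grönwall's inequality yields

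$$|\phi_\tau(X)-e^{\tau\mathsf A}X|\le C_Me^{2\chi\tau}|X|^2,\qquad\|\nabla\phi_\tau(X)\|\le C_Me^{\chi\tau}.\tag{11}$$

For $\Theta\in\mathbb M_0$, define

$$X^\Theta(\tau)=\lim_{\tau'\to-\infty}\phi_{\tau-\tau'}(e^{\chi\tau'}\Theta).$$

By (11), replacing $\tau'$ by an earlier time changes the right side by $O(e^{\chi\tau'})$. So the limit exists, locally uniformly in $\Theta$. It solves (10), is continuous in $\Theta$, and inherits the permutation symmetries of $\Theta$. It satisfies $X^\Theta(\tau)=e^{\chi\tau}\Theta+O(e^{2\chi\tau})$ as $\tau\to-\infty$.

For balanced blocks the flow preserves $\mathbb M_0$, where $\mathsf A=\chi I$. The logarithm of the distance between two solutions $X,X'$ there has derivative at least $\chi-C\max(|X|,|X'|)$. Integrating gives

$$|X^\Theta(0)-X^{\Theta'}(0)|\ge c_M|\Theta-\Theta'|,\qquad|\Theta|,|\Theta'|\le M.\tag{12}$$

The initialization selects the direction

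$$\Theta_n=\frac{\sqrt n}s\,\Pi Z(0)=\frac K{\sqrt n}\sum_i\bar e_{\sigma_i}y_i^T.$$

By the central limit theorem, it converges in law to a nondegenerate Gaussian $\Theta_\infty$ on $\mathbb M_0$.

**Lemma 6 (Leaving the origin).** *For each $\tau\in\mathbb R$ there is a deterministic index $k(\tau)=o(n)$ such that $Z(k(\tau))-X^{\Theta_n}(\tau)\to0$ in probability.*

*Proof.* Put $\alpha_k=\frac s{\sqrt n}\prod_{l<k}(1+\varepsilon\chi_l)$, and let $k(\tau)$ be the first index with $\alpha_k\ge e^{\chi\tau}$. On the range $k\le n\sqrt{\log n/s}=o(n)$, we have $\chi_k\to\chi$ uniformly. At the end of this range $\alpha_k\to\infty$, since $\sqrt{s\log n}\gg\log n$. Hence $k(\tau)=o(n)$. As $\alpha_0\to0$, we also have

$$\alpha_{k(\tau)}\to e^{\chi\tau},\qquad\varepsilon k(\tau)\to\infty,\qquad\varepsilon\{k(\tau)-k(\tau')\}\to\tau-\tau'.$$

Let $Y_k=Z(k)/\alpha_k$. The variable $Y_0$ is tight. Work on $\Omega\cap\{|Y_0|\le M\}$, with $M\ge1$. By (8),

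$$Y_{k+1}=\mathsf B_kY_k+\frac{\varepsilon\,O(|Z(k)|^2)+\varepsilon\,\mathrm{err}_k+\zeta_k}{\alpha_{k+1}}.$$

Here $\mathsf B_k$ is the identity on $\mathbb M_0$ and a scalar in $[0,1-c\varepsilon]$ on its complement.

Fix $\tau'<\tau$. Up to time $k(\tau')$, and as long as $|Y_l|\le2M$, the accumulated errors are bounded as follows.

- The quadratic terms total at most $CM^2\sum_l\varepsilon\alpha_l\le CM^2e^{\chi\tau'}$.
- We have $\sum_{l<k}|Z(l)|\le CM\alpha_k/\varepsilon$. So the part of $\mathrm{err}_k$ due to the past signal totals at most $CMk(\tau')/n=o(1)$.
- The terms $\delta_k^*$ have expected total at most $Cn^{-1/2}/\alpha_0=C/s$.
- The martingale $\sum_l\zeta_l/\alpha_{l+1}$ has variance at most $C\varepsilon/\alpha_0^2\le C/s$. Its maximum is $o_P(1)$ by Doob's inequality. Summation by parts gives the same bound after inserting the monotone weights formed by products of the $\mathsf B_l$.

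If $\tau'$ is sufficiently negative, induction shows that $|Y_l|\le2M$ throughout, outside an event of probability $o(1)$. The component of $Y_0$ orthogonal to $\mathbb M_0$ is damped by $e^{-c\varepsilon k(\tau')}\to0$. Thus

$$|Z(k(\tau'))-e^{\chi\tau'}\Theta_n|\le CM^2e^{2\chi\tau'}+o_P(1).$$

From $k(\tau')$ to $k(\tau)$ there are $O(1/\varepsilon)$ steps, each of size $O(\varepsilon)$. On this range, (8) is an Euler scheme for (10) whose accumulated perturbations are $o_P(1)$. By Grönwall's inequality,

$$Z(k(\tau))=\phi_{\tau-\tau'}(Z(k(\tau')))+o_P(1).$$

By (11), this is within $C_{M,\tau}e^{\chi\tau'}+o_P(1)$ of $X^{\Theta_n}(\tau)$. Let $\tau'\to-\infty$, and then $M\to\infty$. ∎

### B.4 From a constant margin to exact labels

Call a map $\pi$ *stable* if $\mathrm{mar}_\pi(\mathsf DP_\pi)>0$. Since

$$(\mathsf DP_\pi)_{ab}=1\{b=\pi(a)\}-\kappa|\pi^{-1}(b)|,$$

every permutation is stable. The merging map of Theorem 2 has margin $1-2\kappa$, so it is stable when $\kappa<1/2$.

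For a free first sweep, let $\pi$ be a stable map and put $\gamma_\pi=\mathrm{mar}_\pi$. For a balanced first sweep with $L\ge K^2$, let $\pi$ be a permutation and put $\gamma_\pi=\mathrm{gap}_\pi$.

**Lemma 7 (Settling).** *There is a constant $\Lambda_0$ such that, for any deterministic $k_0=o(n)$,*

$$\mathbb P\big(\gamma_\pi(Z(k_0))\ge\Lambda_0\text{ and the run does not settle on }\pi\big)\to0.$$

*Proof.* **Step 1: few blocks have large noise.** Call $h_j-Z_{\sigma_j}$ the noise of node $j$ at its update. Let $W^-$ have entry $W_{ij}$ when the block of $j$ precedes that of $i$, and zero otherwise.

We use the following bound [13, Corollary 3.12 and Remark 3.13]. Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by $b$, with variance sum at most $V$ in each row. Then its norm exceeds $C\sqrt V+u$ with probability at most $n\exp\{-u^2/(Cb^2)\}$. Apply this to the symmetric dilation of $W^-$, given the labels and the order. Since $d\gg\log n$, we get $\|W^-\|\le C$ with probability tending to one. Assume this event from now on.

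By (5), the noises in any sweep are the rows of $W^-x^{\rm new}+(W^-)^Tx^{\rm old}$, up to $O(s/n)$ per row. Their squared norms sum to at most $Cn$. Call a block *$\Lambda$-loud* if one of its noises has norm above $\Lambda$. Each sweep then has at most $Cn/\Lambda^2$ such blocks.

For $k\le n/(4\ell)$, the next block is $\Lambda$-loud with conditional probability at most $C\{1+\nu_k(|r|^2)\}/\Lambda^2$. The bound on $W^-$ gives $\nu_k(|r|^2)\le C$. By Doob's inequality, the count of loud blocks stays within $O_P(\sqrt n)$ of its compensator. Hence, uniformly over $k\ge k_0$ in the first sweep,

$$\#\{\Lambda\text{-loud blocks between updates }k_0\text{ and }k\}\le C(k-k_0)/\Lambda^2+O_P(\sqrt n).\tag{13}$$

For $k>n/(4\ell)$, this follows from the bound for the whole sweep.

**Step 2: quiet blocks follow $\pi$.** In a free block, call only the labeling $z_j=\pi(\sigma_j)$ *admissible*. In a balanced block, let $n_a$ be the number of nodes of class $a$, and put $\Delta=\frac12\sum_a|n_a-L|$. Call a labeling admissible if its table satisfies $N_{a\pi(a)}\ge L-\Delta$ for all $a$. Call a block *good* if its update gives probability at most $Ce^{-\beta/2}$ to inadmissible labelings.

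We claim that a block that is not $\Lambda$-loud is good whenever $\gamma_\pi(Z)\ge2\ell\Lambda+1$. For free blocks this is immediate from (G2).

For balanced blocks, rename the labels so that $\pi$ is the identity. Form a directed multigraph on $[K]$ with $N_{ab}$ arcs from $a$ to $b$, for $a\ne b$. Out-degree minus in-degree at $a$ equals $n_a-L$. If the multigraph is acyclic, it decomposes into $\Delta$ simple paths. Each enters $a$ at most once, so $L-N_{aa}\le\Delta$.

An inadmissible labeling therefore has a directed cycle. Choose one node for each arc of the cycle, and give it the label of its own class. This preserves balance and raises the score by at least $\mathrm{gap}_\pi(Z)-2\ell\Lambda\ge1$. The claim follows from (G2).

**Step 3: good blocks increase the margin.** For an interval $I$ of $|I|$ consecutive blocks in a sweep, put

$$Z_I=\frac{Ks}n\,\mathsf D_n\sum_{j\text{ in }I}e_{\sigma_j}(x_j^{\rm new})^T.$$

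Let $\mathrm{bad}(I)$ count the blocks of $I$ that are not good. We claim that, uniformly in $I$,

$$\mathrm{mar}_\pi(Z_I)\ge\varepsilon\{c|I|-C\,\mathrm{bad}(I)\}-o_P(1).\tag{14}$$

Class counts and sums of $\Delta$ over intervals are uniformly within $O_P(\sqrt n)$ of their means, by Kolmogorov's inequality. The same holds for sums of $e_{\sigma_j}y_j^T$. After multiplication by $s/n$, these errors are $o_P(1)$.

For free blocks it follows that

$$Z_I=\varepsilon|I|\{\mathsf D(P_\pi-J/K)+o(1)\}+O(\varepsilon\,\mathrm{bad}(I))+o_P(1).$$

Stability gives (14).

For balanced blocks, the sum defining $Z_I$ has zero column sums, so $\mathsf D_n$ fixes it. Let $\bar N$ be the sum over $I$ of the tables averaged under $Q_S$. For $b\ne\pi(a)$,

$$\bar N_{a\pi(a)}-\bar N_{ab}\ge2\bar N_{a\pi(a)}-\sum_{b'}\bar N_{ab'}\ge(L-2\mathbb E\Delta-o(1))|I|-2L\,\mathrm{bad}(I)-O_P(\sqrt n).$$

Since $L\ge K^2$, we have $2\mathbb E\Delta\le K\sqrt{L(1-1/K)}<L$. This proves (14).

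**Step 4: the first two sweeps.** Take $\Lambda$ to be a large constant and $\Lambda_0=2\ell\Lambda+2$. Suppose that $\gamma_\pi(Z(k_0))\ge\Lambda_0$, and that $\gamma_\pi(Z(l))\ge\Lambda_0-1$ for $k_0\le l<k$. Let $I$ be the corresponding interval. By Step 2, all its bad blocks are loud. Also, $Z(k)-Z(k_0)=Z_I+o_P(1)$.

By (13) and (14), $\mathrm{mar}_\pi(Z(k)-Z(k_0))\ge-o_P(1)$. For permutations, $\mathrm{gap}_\pi\ge K\min(\mathrm{mar}_\pi,0)$. Superadditivity therefore gives $\gamma_\pi(Z(k))\ge\Lambda_0-o_P(1)$, uniformly in $k$. By induction, this holds through the first sweep. That sweep thus has at most $k_0+Cn/\Lambda^2$ bad blocks.

At any point of the second sweep, $Z=Z_I+Z_{I'}$. Here $I$ is an initial interval with second-sweep values, and $I'$ is its complement with first-sweep values. While $\mathrm{mar}_\pi(Z)\ge cs$, only $\sqrt s$-loud blocks can be bad, and there are at most $Cn/s$ of them. Applying (14) to both intervals gives

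$$\mathrm{mar}_\pi(Z)\ge(c-C/\Lambda^2-o_P(1))\,s.$$

For large $\Lambda$, induction keeps the margin of order $s$ throughout. Put $x_j^*=\bar e_{\pi(\sigma_j)}$ and $\mathcal E=\sum_j|x_j-x_j^*|^2$. After the second sweep, $\mathcal E=o(n)$.

**Step 5: contraction.** At $x=x^*$, the signal is $s\mathsf D(P_\pi-J/K)+o_P(1)$, which has margin at least $cs$. At a general $x$, it differs from this by at most $Cs\sqrt{\mathcal E/n}$.

Suppose a sweep starts with $\mathcal E^{\rm old}\le\eta n$, for a small constant $\eta$. As long as the margin is at least $cs/2$, blocks that are not $\sqrt s$-loud are updated to within $e^{-c'\beta s}$ of $x^*$. So $\mathcal E\le\eta n+o(n)$ during the sweep, and by induction the margin stays above $cs/2$.

Up to $O(s/n)$ per row, the noise equals

$$(W^-+(W^-)^T)x^*+W^-(x^{\rm new}-x^*)+(W^-)^T(x^{\rm old}-x^*).$$

With probability tending to one, every row of the first term is $O(\sqrt{\log n})$, by Bernstein's inequality. So at most $C(\mathcal E^{\rm old}+\mathcal E^{\rm new})/s^2$ blocks are $(cs/10)$-loud. By (G2), every other block is updated to within $e^{-c'\beta s}$ of $x^*$. Consequently,

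$$\mathcal E^{\rm new}\le C\mathcal E^{\rm old}/s^2+Cne^{-c'\beta s}.$$

The last term is $o(1)$. After $O(\log n/\log s)$ sweeps, $\mathcal E\le1$ permanently. The bound on the number of loud blocks is then less than one, so the run settles on $\pi$. ∎

Define

$$\mathcal B_\pi=\Big\{\Theta\in\mathbb M_0:\ \sup_\tau\gamma_\pi(X^\Theta(\tau))=\infty\Big\}.$$

This set is covered by the open sets $\{\Theta:\gamma_\pi(X^\Theta(\tau))>\Lambda_0+1\}$, with $\tau$ rational. Apply Lemmas 6 and 7 and the portmanteau theorem to finite unions of these sets. We obtain

$$\liminf_{n\to\infty}\mathbb P(\text{the run settles on }\pi)\ge\mathbb P(\Theta_\infty\in\mathcal B_\pi).\tag{15}$$

### B.5 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Fix $\Lambda,M<\infty$. Let $\mathcal N$ be the closed set of $X\in\mathbb M_0$ with $|X|\le M$ such that

$$\max_\pi\mathrm{gap}_\pi(\phi_\tau(X))\le\Lambda\quad\text{for all }\tau\ge0.$$

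Since $F$ is bounded, $\phi_\tau(\mathcal N)$ lies in a ball of radius $M+C\tau$. By Lemma 5 and Liouville's formula,

$$e^{c_\Lambda\tau}\,\mathrm{Vol}(\mathcal N)\le\mathrm{Vol}(\phi_\tau(\mathcal N))\le C(M+C\tau)^{(K-1)^2}.$$

Letting $\tau\to\infty$ shows that $\mathcal N$ has measure zero.

By (12), the preimage of a null set under $\Theta\mapsto X^\Theta(0)$ is null. Taking a union over integers $\Lambda$ and $M$, we find that almost every $\Theta$ lies in $\mathcal B_\pi$ for some permutation $\pi$. The Gaussian $\Theta_\infty$ has a density, and the events of settling on different permutations are disjoint. Summing (15) over permutations proves the theorem. ∎

**Proof of Corollary 1.** With $t=1$, we have $\beta=2\sqrt d\to\infty$ and $\beta\le n$. The first sweep does not depend on $\lambda$, so we may analyze it with $\kappa_n=1/K$. The edge density $\hat\lambda$ satisfies

$$\hat\lambda=q+(p-q)\{1/K+o_P(1)\}+O_P(\sqrt p/n).$$

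Hence $(\hat\lambda-q)/(p-q)\to1/K$ in probability. Using $\hat\lambda$ in later sweeps changes every field by $o_P(s)$, uniformly. After the first sweep, the proof of Lemma 7 is pathwise on events of probability tending to one, and works with margins of order $s$. It is unaffected by this change. ∎

### B.6 Proof of Theorem 2

For $x\in H$, let $\mathsf p_b(x)$ be the probability that $b$ maximizes the coordinates of $x+g$, where $g\sim N(0,vI_H)$. For free blocks of any size, (10) reads

$$\frac d{d\tau}(X_{ab}-X_{ab'})=\mathsf p_b(X_a)-\mathsf p_{b'}(X_a)-\kappa(T_b-T_{b'}),\qquad T_b=\sum_a\mathsf p_b(X_a).\tag{16}$$

In particular, $\mathcal B_\pi$ does not depend on $\ell$. We use three facts.

- **(P1)** $\mathsf p_b(x)-\mathsf p_{b'}(x)$ has the sign of $x_b-x_{b'}$.
- **(P2)** If $x_b$ is a largest coordinate and $x_b-x_{b'}\ge\eta>0$, then $\mathsf p_b(x)-\mathsf p_{b'}(x)\ge c_\eta>0$.
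- **(P3)** $\mathsf p_b(x)\to0$ uniformly as $\max_{b'}x_{b'}-x_b\to\infty$.

The third is clear. If $x_b>x_{b'}$, swapping $g_b$ and $g_{b'}$ maps the event that $b'$ wins into the event that $b$ wins. It misses a set of positive probability, which proves (P1). Under the hypothesis of (P2), it misses the event that $|g_b-g_{b'}|<\eta$ and $g_b$ exceeds all the remaining coordinates of $g$. On that event $b$ wins, which proves (P2).

Let $\pi$ be stable. By (P3), once $\mathrm{mar}_\pi(X)$ exceeds a suitable constant, we have $\mathrm{mar}_\pi(\mathsf DF(X))\ge c$. By superadditivity, the margin then tends to infinity. So $\mathcal B_\pi$ is open, and it has positive Gaussian measure whenever it is nonempty.

**Parts 1 and 2.** Take $\Theta$ to be a positive multiple of $\Pi$. By symmetry, $X^\Theta(\tau)=w(\tau)\Pi$, with $w>0$ at very negative times, and all the $T_b$ are equal. By (16) and (P2), $w\to\infty$. So $\Theta\in\mathcal B_{\rm id}$, and (15) proves part 2.

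If $K=2$, then $\mathbb M_0=\mathbb R\Pi$, and negative multiples of $\Pi$ correspond to the other permutation. This proves part 1.

**Part 3.** Let $\pi$ be the merging map and $\kappa<1/2$. We construct a point of $\mathcal B_\pi$.

Consider directions whose first two rows are equal, and which are invariant under simultaneous row and column permutations of $3,\dots,K$. The solution keeps these symmetries. Put

$$w_1=X_{11}-X_{13},\quad w_2=X_{33}-X_{32},\quad w_3=X_{33}-X_{34},\quad w_4=X_{11}-X_{12},\quad w_5=X_{32}-X_{31},$$

omitting $w_3$ when $K=3$. Then $\mathrm{mar}_\pi(X)=\min(w_1,w_2,w_3,w_4,w_2+w_5)$. Below, $o(1)$ denotes a term that is uniformly small when the stated margins are large, by (P3).

*Separating $\{1,2\}$ from the other classes.* Let

$$\vartheta=\Big(\frac12,\frac12,-\frac1{K-2},\dots,-\frac1{K-2}\Big)^T,\qquad\Theta^{(1)}=\vartheta\vartheta^T.$$

Along this solution, rows and columns are equal within each of the groups $\{1,2\}$ and $\{3,\dots,K\}$. Thus $w_3=w_4=w_5=0$. At very negative times, $w_1,w_2>0$. With $P=(\mathsf p_1-\mathsf p_3)(X_1)$ and $P'=(\mathsf p_3-\mathsf p_2)(X_3)$, equation (16) gives

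$$\dot w_1=(1-2\kappa)P+\kappa(K-2)P',\qquad\dot w_2=P'+\kappa\{2P-(K-2)P'\}.\tag{17}$$

At $w_2=0$ and $w_1>0$, we would have $\dot w_2=2\kappa P>0$. So $w_2$ stays positive and $w_1$ increases. By (P2), $w_1\to\infty$, and then $P\to1/2$. Since $0\le P'\le1/(K-2)$, we get $\dot w_2\ge\min\{\kappa,1/(K-2)\}-o(1)$. Hence $w_2\to\infty$.

*Separating the classes $3,\dots,K$.* If $K=3$, set $\Theta^{(2)}=\Theta^{(1)}$. Otherwise let $\Theta^{(2)}=\Theta^{(1)}+\eta\Pi'$, where $\Pi'$ is the centering matrix on the indices $3,\dots,K$, padded with zeros.

We still have $w_4=w_5=0$. Now $w_3$ is positive and increasing, because $\dot w_3=(\mathsf p_3-\mathsf p_4)(X_3)$. For small $\eta>0$, continuity gives a time at which $w_1$ and $w_2$ are as large as we wish. While they are large, every $T_b$ is $1+o(1)$. Therefore

$$\dot w_1=\tfrac12+o(1),\qquad\dot w_2\ge\tfrac1K-o(1).$$

So $w_1,w_2\to\infty$, and $w_3\to\infty$ by (P2).

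*Sending classes 1 and 2 to the same label.* Let $\Theta^{(3)}=\Theta^{(2)}+\eta'\vartheta(e_1-e_2)^T$. At very negative times, $w_4,w_5>0$. This pair obeys equations of the form (17), with $P=(\mathsf p_1-\mathsf p_2)(X_1)$ and $P'=(\mathsf p_2-\mathsf p_1)(X_3)$. So $w_5$ stays positive and $w_4$ increases. As before, $w_3$ increases.

For small $\eta'>0$, there is a time at which $w_1,w_2,w_3$ are as large as we wish. While they are large, $\mathsf p_3(X_3)=1-o(1)$. Writing $P_1=\mathsf p_1(X_1)\ge\frac12-o(1)$, we have

$$(T_1,T_2,T_3)=(2P_1,\,2-2P_1,\,1)+o(1).$$

By (16),

$$\dot w_1=P_1-\kappa(2P_1-1)+o(1)\ge\tfrac12-o(1),\qquad\dot w_2\ge1-\kappa-o(1).$$

So $w_1,w_2\to\infty$, and $w_3,w_4\to\infty$ by (P2). Hence $\Theta^{(3)}\in\mathcal B_\pi$, and (15) proves part 3. ∎
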